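\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\ea}{\epsilon_{\mathrm{app}}}
\newcommand{\Chit}{C_{\mathrm{hit}}}
\newcommand{\Ctar}{C_{\mathrm{tar}}}
\newcommand{\crt}{\mathrm{cr}}
\newcommand{\npg}{\mathrm{ng}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Regret Analysis of Batched Natural Actor-Critic\\ in Average-Reward Unichain MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganesh and Aggarwal showed that Natural Actor-Critic with Batching (NAC-B) has regret $\tilde O(\sqrt T)$, up to approximation errors, in average-reward unichain Markov decision processes. We give a short, self-contained proof of their theorem. When the policy parameter ranges over all of $\R^d$, half a page suffices: a recent observation of Naskar et al.\ reduces the theorem to the cost of changing policies, which we bound by shifting the trajectory. For a general parameter set this reduction fails. There we treat each epoch as one affine recursion and the outer loop with one potential function. Transient states need no separate treatment, and no stochastic convergence bound for the critic is required. The coefficient of $\sqrt T$ becomes linear rather than cubic in the hitting-time constants.
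\end{abstract}

\section{Introduction}

In average-reward reinforcement learning, an agent follows a single trajectory of an unknown Markov Decision Process (MDP) and is judged by its regret against the best long-run reward. Policy gradient methods are usually analyzed in this setting under geometric mixing. A unichain MDP may be periodic and may have transient states, so such analyses do not cover it.

Ganesh and Aggarwal \cite[Theorem 1]{GA} treated the unichain case. For a suitable choice of learning parameters, they bound the regret of their algorithm NAC-B by
\begin{equation}\label{eq:source}
\E[\Reg_T]\le \tilde O\Big(T(\sqrt{\eb}+\sqrt{\ea})+\sqrt T\,(C^2\Ctar+\Ctar)\Big).
\end{equation}
Here $\eb$ and $\ea$ are the approximation errors of the actor and the critic, and $C=\Chit+\Ctar$ is a sum of two expected hitting times. We prove this theorem for the same algorithm, under the same assumptions, with much less machinery.

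\subsection{Related works}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|p{6.6cm}|p{4.4cm}|}
\hline
\textbf{Step} & \textbf{Proof in \cite{GA}} & \textbf{This work}\\ \hline
Time averages & A cited bound for irreducible chains, extended by splitting at the entry time & One shift of the trajectory\\ \hline
Transient states & Tail bound, union bound, conditioning, and a kernel inclusion for sampled matrices & No separate step\\ \hline
Inner loops & A recursion theorem with nine hypotheses, verified for each of the two loops & One unrolled identity\\ \hline
Outer loop & A cited global bound and a separate bound on $\sum_k\norm{\nabla J(\theta_k)}^2$ & One potential function\\ \hline
\end{tabular}
\caption{The two proofs compared. For $\Theta=\R^d$, the last two steps are not needed either.}
\label{tab:compare}
\end{table}

\textbf{Unichain Actor-Critic Analyses:} The proof in \cite{GA} adapts the linear recursion framework of \cite{GMA}. It bounds the bias and mean squared error of the critic and feeds both into corresponding bounds for the natural gradient. All four bounds are conditioned on early entry into the recurrent class. Satheesh and Aggarwal \cite{SA} follow this plan for constrained MDPs, with an explicit burn-in. Table~\ref{tab:compare} shows what replaces each step here.

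\textbf{Consequences of the Assumptions:} Naskar et al.\ \cite[Theorem 3.5 and Corollary 3.6]{NSGMA} use Ekeland's principle to show that bounded scores and Fisher non-degeneracy on all of $\R^d$ make every policy in the class $O(\sqrt{\eb})$-optimal. The main idea of our Theorem~\ref{thm:main}(a) is theirs. We reprove their observation with the usual quadratic penalty and add the passage to regret. The observation does not extend to proper subsets of $\R^d$, which the formulation in \cite{GA} allows (see Remark~\ref{rem:example}).

\textbf{Natural Policy Gradient Approaches:} The Kullback--Leibler potential and the transferred approximation error come from Agarwal et al.\ \cite{AKLM}. Liu et al.\ \cite{LZBY} combine them with a separate stationarity bound. Mondal and Aggarwal \cite{MA} show that the error of the direction enters only through its bias and second moment. Potentials that add the value gap to a divergence, as ours does, are familiar from policy mirror descent \cite{Lan}.

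\textbf{Markov Chain and Temporal Difference Techniques:} Our bound on time averages is a direct use of shift coupling \cite{RR} and stationary times \cite[Chapter 6]{LP}. The variance is then obtained as in \cite{GA}. The Dirichlet form identity for the temporal difference (TD) matrix is well known \cite{Oll,LO}. So are the analysis of TD along its mean path \cite{BRS}, contraction modulo a kernel \cite{ZZM}, and the expansion of a stochastic recursion in products of its mean matrices \cite{PJ}.

\subsection{Main contributions}

\begin{itemize}
\item \textbf{A Short Proof for General Parameter Sets:} We regard the critic and the natural gradient as one vector. Products of its mean update matrices are bounded, although they need not contract. An epoch has only $O(\log T)$ updates, so boundedness is enough to control the noise, including the noise from transient states. This is the main simplification.
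\item \textbf{A Half-Page Proof for $\Theta=\R^d$:} This case needs only inequality \eqref{eq:gap}, Lemma~\ref{lem:average}(i) with its consequence \eqref{eq:switch}, and the first paragraph of Appendix~\ref{app:main}.
\item \textbf{A Sharper Bound:} The factor $C^2\Ctar+\Ctar$ is replaced by $1+C$, and the dimensions of the actor and the critic do not appear explicitly.
\end{itemize}

Beyond elementary facts about finite Markov chains, we quote only the Bellman equation and the policy gradient theorem.

\section{Problem Formulation and Preliminaries}

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$, rewards $r(s,a)\in[0,1]$, and any initial distribution. Policies $\pi_\theta$ are indexed by $\theta\in\Theta\subseteq\R^d$. Their probabilities are positive and differentiable near $\Theta$, so that the score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ is defined.

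\begin{assumption}\label{as:unichain}
For each $\theta\in\Theta$, the state chain under $\pi_\theta$ has exactly one recurrent class $\mathcal S_R^\theta$.
\end{assumption}

Let $d^\theta$ be the stationary distribution. We write $\E_\theta$ for expectation over a stationary transition $z=(s,a,s')$, where $s\sim d^\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. Note that $s'\sim d^\theta$ as well. We write $\E_s^\theta$ for expectation over a trajectory of $\pi_\theta$ started at $s$. If $\tau_E$ is the first time $t\ge0$ with $s_t\in E$, set
\[
\Chit=\sup_\theta\max_{s\in\mathcal S}\E_s^\theta[\tau_{\mathcal S_R^\theta}],\qquad
\Ctar=\sup_\theta\max_{s\in\mathcal S_R^\theta}\sum_{y\in\mathcal S_R^\theta}d^\theta(y)\,\E_s^\theta[\tau_{\{y\}}],\qquad C=\Chit+\Ctar .
\]
The sum over $y$ does not depend on $s$, by the random target lemma \cite[Chapter 10]{LP}, so these are the constants of \cite{GA}. We take them to be finite. The average reward and the regret are
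\[
J(\theta)=\E_\theta[r(s,a)],\qquad J^*=\sup_{\theta\in\Theta}J(\theta),\qquad \Reg_T=\sum_{t=0}^{T-1}\big(J^*-r(s_t,a_t)\big).
\]

The Bellman equation \cite[Section 8.2]{Put} provides a function $V^\theta$, of mean zero under $d^\theta$, for which
\begin{equation}\label{eq:bellman}
A^\theta(s,a):=r(s,a)-J(\theta)+\sum_{s'}P(s'|s,a)V^\theta(s')-V^\theta(s)
\quad\text{satisfies}\quad \sum_a\pi_\theta(a|s)A^\theta(s,a)=0 .
\end{equation}
The policy gradient theorem \cite{SMSM} states that $\nabla J(\theta)=\E_\theta[A^\theta\psi_\theta]$. The Fisher matrix is $F(\theta)=\E_\theta[\psi_\theta\psi_\theta^\top]$. It will be assumed invertible, and the Natural Policy Gradient (NPG) direction is $\omega_\theta^*=F(\theta)^{-1}\nabla J(\theta)$.

Let $\pi^*$ be an optimal policy, with stationary state distribution $d^*$ and state-action distribution $\nu^*$. We use only stationarity and $\E_{\nu^*}[r]\ge J^*$, so $\pi^*$ may be optimal within the class or among all policies. The two value terms in $A^\theta$ cancel under $\nu^*$, which gives the standard performance difference bound
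\begin{equation}\label{eq:pd}
J^*-J(\theta)\le\E_{\nu^*}[A^\theta].
\end{equation}
Finally, put $\KL(\theta)=\E_{s\sim d^*}\big[\KL(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s))\big]$.

\section{The Algorithm}

NAC-B \cite[Algorithm 1]{GA} divides one trajectory of length $T=2KHB$ into $K$ epochs. Epoch $k$ follows $\pi_{\theta_k}$ for $2H$ consecutive batches of $B$ transitions. It maintains a vector $x=(\eta,\zeta,\omega)\in\R\times\R^m\times\R^d$, consisting of an average reward estimate, critic weights and an NPG estimate. The critic features $\phi(s)\in\R^m$ satisfy $\norm{\phi(s)}\le1$. Each epoch starts from a prescribed vector $x_0$ of norm at most $R$, for example $x_0=0$.

For a transition $z=(s,a,s')$, write $r=r(s,a)$, $\psi=\psi_{\theta_k}(s,a)$ and $\delta=r-\eta+\zeta^\top(\phi(s')-\phi(s))$.

\textbf{Critic subroutine:} For $0\le h<H$, let $f_h$ be the map
\[
f_{\crt}(x,z)=\big(\eta+\beta c_\beta(r-\eta),\ \ \zeta+\beta\delta\,\phi(s),\ \ \omega\big).
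\]

\textbf{Natural Policy Gradient estimation:} For $H\le h<2H$, let $f_h$ be the map\footnote{The NPG step is displayed in \cite{GA} with the opposite sign. We use the descent step, which is the one described in the text of that paper and analyzed in its Appendix D.}
\[
f_{\npg}(x,z)=\big(\eta,\ \ \zeta,\ \ \omega+\gamma(\delta-\psi^\top\omega)\psi\big).
\]

With $[x]_\omega$ denoting the last block of $x$, the whole epoch is
\begin{equation}\label{eq:alg}
x_{h+1}=\frac1B\sum_{z\in\text{batch }h}f_h(x_h,z)\quad(0\le h<2H),\qquad
\omega_k=[x_{2H}]_\omega,\qquad \theta_{k+1}=\theta_k+\alpha\omega_k .
\end{equation}
We write $\omega_k^*=\omega_{\theta_k}^*$, and $\E_k$ for expectation given the history at the start of epoch $k$.

The actor step has no projection. As is implicit in \cite{GA}, where the assumptions are applied along every step, $\Theta$ is understood to contain the segments $[\theta_k,\theta_{k+1}]$. This is automatic if $\Theta=\R^d$.

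\section{Regret Guarantee for Unichain MDPs}

\subsection{Assumptions}

The following are the remaining definitions and hypotheses of \cite{GA}. All constants are uniform over $\theta\in\Theta$.

\begin{definition}
The approximation errors of the critic and the actor are
\[
\ea=\sup_\theta\min_\zeta\tfrac12\E_\theta\big[(V^\theta(s)-\zeta^\top\phi(s))^2\big],\qquad
\eb=\sup_\theta\tfrac12\E_{\nu^*}\big[(A^\theta-\psi_\theta^\top\omega_\theta^*)^2\big].
\]
\end{definition}

\begin{assumption}\label{as:critic}
For some $\lambda>0$, the matrix $M_\theta=\E_\theta[\phi(s)(\phi(s)-\phi(s'))^\top]$ satisfies $y^\top M_\theta y\ge\lambda\norm y^2$ whenever $y\perp\ker M_\theta$.
\end{assumption}

\begin{assumption}\label{as:score}
For every $(s,a)$, the score $\psi_\theta(s,a)$ has norm at most $G_1$ and is $G_2$-Lipschitz in $\theta$.
\end{assumption}

\begin{assumption}\label{as:fisher}
For some $\mu>0$, we have $F(\theta)\succeq\mu I$.
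\end{assumption}

The error $\eb$ is used only through the following consequence of \eqref{eq:pd} and the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:gap}
J^*-J(\theta)\le\sqrt{2\eb}+\big\langle\E_{\nu^*}[\psi_\theta],\,\omega_\theta^*\big\rangle .
\end{equation}
Below, $a\lesssim b$ means that $a\le\kappa b$ for a constant $\kappa$ depending only on $G_1,\mu,\lambda$ and $R$. Norms are Euclidean or operator norms.

\subsection{Main Result}

\begin{theorem}[Main Result]\label{thm:main}
Run NAC-B under Assumptions \ref{as:unichain}--\ref{as:fisher}, and let $J$ be $L$-smooth.
\begin{enumerate}
\item[(a)] If $\Theta=\R^d$, then for any learning parameters, $\E[\Reg_T]\le T\sqrt{2\eb}+2CK$.
\item[(b)] For general $\Theta$, take
\[
\beta=\frac12,\qquad c_\beta=2,\qquad\gamma=\frac1{G_1^2},\qquad 0<\alpha\le\frac{\mu}{G_2+L},\qquad H\ge\max\Big\{\frac{G_1^2}{\mu},\frac4\lambda\Big\}\log T .
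\]
Then, with $\kappa$ depending only on $G_1,\mu,\lambda,R$,
\begin{equation}\label{eq:main}
\E[\Reg_T]\le T\sqrt{2\eb}+\frac{2HB\,(1+\KL(\theta_0))}{\alpha}+\kappa T\Big(\sqrt{\ea}+\frac{H(1+C)}{B}\Big).
\end{equation}
\end{enumerate}
In particular, for $\alpha=\mu/(G_2+L)$, $B=\Theta(\sqrt T)$, $H=\Theta(\log T)$ and $K=\Theta(\sqrt T/\log T)$, each part gives
\begin{equation}\label{eq:rate}
\E[\Reg_T]\le T\sqrt{2\eb}+O\big(T\sqrt{\ea}+(1+C)\sqrt T\log T\big),
\end{equation}
where the implied constant depends on the problem only through $G_1,G_2,L,\mu,\lambda,R$ and $\KL(\theta_0)$.
\end{theorem}

\begin{remark}[Recovering \eqref{eq:source}]
The parameters just listed are also suppressed in \eqref{eq:source}. If $\Ctar>0$, some recurrent class has at least two states, and hence a state $s$ with $d^\theta(s)\le1/2$. Then $\Ctar\ge1-d^\theta(s)\ge1/2$. So $1+C\le\frac32(1+C^2)\le3(C^2\Ctar+\Ctar)$, and \eqref{eq:rate} implies \eqref{eq:source}.

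If $\Ctar=0$, the $\sqrt T$ term of \eqref{eq:source} vanishes and the display cannot be taken literally. One step of reward $0$ into an absorbing state of reward $1$ gives regret $1$, although $\eb=\ea=0$. The derivation in \cite[Lemma 1]{GA} contains terms of order $(1+C)\sqrt T$ up to logarithms, and \eqref{eq:rate} gives the bound with those terms restored.
\end{remark}

Part (b) follows from four lemmas, which are proved in the appendices. The first reduces the outer loop to the bias and mean squared error of $\omega_k$.

\begin{lemma}\label{lem:actor}
If $0<\alpha\le\mu/(G_2+L)$, then
\begin{align*}
\sum_{k<K}\E[J^*-J(\theta_k)]\le{}& K\sqrt{2\eb}+\frac{1+\KL(\theta_0)}{\alpha}\\
&+\sum_{k<K}\E\Big[\big(G_1+\norm{\nabla J(\theta_k)}\big)\norm{\E_k[\omega_k]-\omega_k^*}+\mu\norm{\omega_k-\omega_k^*}^2\Big].
\end{align*}
\end{lemma}

\textbf{Markovian Sample Averages:} The constant $C$ enters only through the next lemma, which holds from every starting state.

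\begin{lemma}\label{lem:average}
Let $f$ map transitions to a Euclidean space, with $\norm{f(z)}\le1$ for all $z$. Write $z_t=(s_t,a_t,s_{t+1})$ and $Z_n=\sum_{t<n}(f(z_t)-\E_\theta[f])$. For all $\theta\in\Theta$, $s\in\mathcal S$ and $n\ge0$,
\[
\text{(i)}\ \ \norm{\E_s^\theta[Z_n]}\le2C,\qquad\qquad\text{(ii)}\ \ \E_s^\theta\norm{Z_n}^2\le8(1+C)\,n .
\]
\end{lemma}

Applying (i) to the reward in each epoch, conditionally on the past, gives
\begin{equation}\label{eq:switch}
\E[\Reg_T]\le2HB\sum_{k<K}\E[J^*-J(\theta_k)]+2CK .
\end{equation}

\textbf{An Epoch Without Noise:} Fix $\theta$ and use the parameters of part (b). The mean updates $\bar f_h(x)=\E_\theta[f_h(x,z)]$ are affine in $x$. Let $D_{\crt}$ and $D_{\npg}$ be the linear parts of $\bar f_{\crt}$ and $\bar f_{\npg}$.

\begin{lemma}\label{lem:mean}
(i) The maps $\bar f_{\crt}$ and $\bar f_{\npg}$ have a common fixed point $x^\circ=(J(\theta),\zeta^\circ,\omega^\circ)$ with $\norm{x^\circ}\lesssim1$ and $\norm{\omega^\circ-\omega_\theta^*}\lesssim\sqrt{\ea}$.

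(ii) We have $\norm{D_{\npg}^{\,i}D_{\crt}^{\,j}}\lesssim1$ for all $i,j\ge0$, and $\norm{[D_{\npg}^{H}D_{\crt}^{H}x]_\omega}\lesssim\norm x/T$ for all $x$.
\end{lemma}

\textbf{Adding the Noise:} Visits to transient states can move the critic along $\ker M_\theta$, where the mean update does not pull it back. We let this happen. By Lemma~\ref{lem:mean}(ii), each of the $2H$ batch errors is amplified by at most a constant, so their total effect is governed by
\[
\Delta=H(1+C)/B .
\]

\begin{lemma}\label{lem:noise}
There is $\Delta_0\in(0,1]$, depending only on $G_1,\mu,\lambda,R$, such that if $\Delta\le\Delta_0$, then in every epoch
\[
\norm{\E_k[\omega_k]-\omega_k^*}\lesssim\sqrt{\ea}+\Delta,\qquad\qquad \E_k\norm{\omega_k-\omega_k^*}^2\lesssim\ea+\Delta .
\]
\end{lemma}

\section{Conclusion}

The regret bound for NAC-B follows from a shift of the trajectory, a bound on products of two matrices, and a potential function. Periodicity and transience enter the estimates only through $C$. We have not weakened the hypotheses of \cite{GA}. In particular, as \cite{NSGMA} points out for bounds of this kind, the theorem certifies no improvement over the initial policy when $\Theta=\R^d$. On a proper subset it can do so, as Remark~\ref{rem:example} shows.

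\begin{thebibliography}{99}\small

\bibitem{AKLM} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{BRS} J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. In \emph{COLT}, 2018.

\bibitem{GA} S.~Ganesh and V.~Aggarwal. Regret analysis of average-reward unichain MDPs via an actor-critic approach. In \emph{NeurIPS}, 2025. arXiv:2505.19986.

\bibitem{GMA} S.~Ganesh, W.~U. Mondal, and V.~Aggarwal. A sharper global convergence analysis for average reward reinforcement learning via an actor-critic approach. In \emph{ICML}, 2025. arXiv:2407.18878.

\bibitem{Lan} G.~Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming}, 198, 2023.

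\bibitem{LP} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

\bibitem{LO} R.~Liu and A.~Olshevsky. Temporal difference learning as gradient splitting. In \emph{ICML}, 2021. arXiv:2010.14657.

\bibitem{LZBY} Y.~Liu, K.~Zhang, T.~Ba\c{s}ar, and W.~Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. In \emph{NeurIPS}, 2020.

\bibitem{MA} W.~U. Mondal and V.~Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. In \emph{AISTATS}, 2024.

\bibitem{NSGMA} A.~Naskar, N.~Saxena, S.~Ganesh, W.~U. Mondal, and V.~Aggarwal. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.

\bibitem{Oll} Y.~Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

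\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30(4):838--855, 1992.

\bibitem{Put} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{RR} G.~O. Roberts and J.~S. Rosenthal. Shift-coupling and convergence rates of ergodic averages. \emph{Communications in Statistics. Stochastic Models}, 13(1):147--165, 1997.

\bibitem{SA} A.~Satheesh and V.~Aggarwal. Regret analysis of unichain average reward constrained MDPs with general parameterization. arXiv:2602.08000, 2026.

\bibitem{SMSM} R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. In \emph{NeurIPS}, 1999.

\bibitem{ZZM} S.~Zhang, Z.~Zhang, and S.~T. Maguluri. Finite sample analysis of average-reward TD learning and Q-learning. In \emph{NeurIPS}, 2021.

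\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:actor}}

Let $U(\theta)=\KL(\theta)+1-J(\theta)\ge0$. Its gradient $\nabla U=-\E_{\nu^*}[\psi_\theta]-\nabla J$ is $(G_2+L)$-Lipschitz and has norm at most $G_1+\norm{\nabla J}$. Since $\langle\nabla J,\omega^*\rangle=\langle F\omega^*,\omega^*\rangle\ge\mu\norm{\omega^*}^2$, inequality \eqref{eq:gap} gives
\[
J^*-J(\theta_k)\le\sqrt{2\eb}-\langle\nabla U(\theta_k),\omega_k^*\rangle-\mu\norm{\omega_k^*}^2 .
\]
Smoothness of $U$ on $[\theta_k,\theta_{k+1}]$ and the condition $\alpha(G_2+L)\le\mu$ give
\[
\frac{U(\theta_{k+1})-U(\theta_k)}{\alpha}\le\langle\nabla U(\theta_k),\omega_k\rangle+\frac\mu2\norm{\omega_k}^2
\le\langle\nabla U(\theta_k),\omega_k\rangle+\mu\norm{\omega_k^*}^2+\mu\norm{\omega_k-\omega_k^*}^2 .
\]
When the two displays are added, the terms $\mu\norm{\omega_k^*}^2$ cancel:
\[
J^*-J(\theta_k)\le\sqrt{2\eb}+\frac{U(\theta_k)-U(\theta_{k+1})}{\alpha}+\langle\nabla U(\theta_k),\omega_k-\omega_k^*\rangle+\mu\norm{\omega_k-\omega_k^*}^2 .
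\]
Apply $\E_k$ and bound the inner product by Cauchy--Schwarz. Then take expectations, sum over $k$, and use $U(\theta_0)-U(\theta_K)\le1+\KL(\theta_0)$. \qed

\section{Proof of Lemma \ref{lem:average}}

(i) Draw $Y\sim d^\theta$ independently of the trajectory, and let $\tau$ be the hitting time of $Y$. The chain first enters the recurrent class and then travels to $Y$, so $\E[\tau]\le\Chit+\Ctar=C$. By the strong Markov property, given $Y=y$ the shifted trajectory $(z_{\tau+t})_{t\ge0}$ is a trajectory started at $y$. It is therefore stationary, and $\E[f(z_{\tau+t})]=\E_\theta[f]$ for every $t$. Hence
\[
\norm{\E_s^\theta[Z_n]}=\Big\lVert\E\sum_{t<n}\big(f(z_t)-f(z_{t+\tau})\big)\Big\rVert
=\Big\lVert\E\sum_{t<\tau}\big(f(z_t)-f(z_{t+n})\big)\Big\rVert\le2\E[\tau]\le2C .
\]

(ii) Put $g_t=f(z_t)-\E_\theta[f]$, so that $\norm{g_t}\le2$. Applying (i) from the state $s_{t+1}$, we get
\[
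\E_s^\theta\norm{Z_n}^2=\sum_{t<n}\E\norm{g_t}^2+2\sum_{t<n}\E\Big\langle g_t,\ \E\Big[\sum_{t<j<n}g_j\,\Big|\,z_0,\dots,z_t\Big]\Big\rangle\le4n+8Cn .
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:mean}}

We drop $\theta$ from $J,V,A,\psi,M,F,\omega^*$, and set
\[
N=\E_\theta[\psi\,(\phi(s)-\phi(s'))^\top],\qquad b=\E_\theta[(r-J)\phi(s)],\qquad\bar\phi=\E_\theta[\phi(s)],
\]
together with $X=I-\frac12M$ and $W=I-\gamma F$. Because $\E_\theta[\psi]=0$, the mean updates are
\begin{equation}\label{eq:meanmaps}
\bar f_{\crt}(x)=\big(J,\ X\zeta+\tfrac12b+\tfrac12(J-\eta)\bar\phi,\ \omega\big),\qquad
\bar f_{\npg}(x)=\big(\eta,\ \zeta,\ W\omega+\gamma\E_\theta[r\psi]-\gamma N\zeta\big).
\end{equation}
Note that $\norm N\le2G_1$, $\norm b\le1$ and $0\preceq W\preceq(1-\mu/G_1^2)I$.

For $y\in\R^m$, let $u=y^\top\phi$. Since $s$ and $s'$ have the same law,
\begin{equation}\label{eq:dirichlet}
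\norm{My}^2\le\E_\theta\big[(u(s)-u(s'))^2\big]=2\,y^\top My .
\end{equation}
Suppose that $My=0$ or $M^\top y=0$. By \eqref{eq:dirichlet}, $u(s)=u(s')$ almost surely, so $u$ is constant on the recurrent class. This gives $My=0$, $Ny=0$ and $y^\top b=0$. Thus $\ker M^\top\subseteq\ker M$, and the two kernels coincide because they have the same dimension.

It follows that $\mathcal Y:=(\ker M)^\perp$ is the range of $M$ and contains $b$. It also follows that $N=N\Pi$, where $\Pi$ is the orthogonal projection onto $\mathcal Y$. Assumption~\ref{as:critic} now yields, for every $y$,
\begin{equation}\label{eq:coercive}
\lambda\norm{\Pi y}\le\norm{My},\qquad\text{and hence}\qquad\norm{Ny}\le(2G_1/\lambda)\norm{My}.
\end{equation}

(i) Choose $\zeta^\circ\in\mathcal Y$ with $M\zeta^\circ=b$, and let $\omega^\circ=F^{-1}(\E_\theta[r\psi]-N\zeta^\circ)$. Both maps in \eqref{eq:meanmaps} fix $x^\circ=(J,\zeta^\circ,\omega^\circ)$. By \eqref{eq:coercive} we have $\norm{\zeta^\circ}\le1/\lambda$, so $\norm{x^\circ}\lesssim1$.

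Write $V=\tilde\zeta^\top\phi+v$ with $\E_\theta[v(s)^2]\le2\ea$, and put $g(z)=v(s)-v(s')$. Then $\E_\theta|g|\le\sqrt{8\ea}$. By \eqref{eq:bellman}, $A(s,a)$ is the conditional mean, given $(s,a)$, of
\[
r-J-(\phi(s)-\phi(s'))^\top\tilde\zeta-g(z).
\]
Multiply this by $\phi(s)$ and by $\psi$ in turn, and average. Since $\E_\theta[A\phi(s)]=0$ and $\E_\theta[A\psi]=F\omega^*$, we obtain
\[
M(\zeta^\circ-\tilde\zeta)=\E_\theta[g\,\phi(s)],\qquad F(\omega^\circ-\omega^*)=\E_\theta[g\,\psi]-N(\zeta^\circ-\tilde\zeta).
\]
With \eqref{eq:coercive}, these give $\norm{\omega^\circ-\omega^*}\le(G_1/\mu)(1+2/\lambda)\sqrt{8\ea}$.

(ii) By \eqref{eq:dirichlet},
\[
\norm{Xy}^2=\norm y^2-y^\top My+\tfrac14\norm{My}^2\le\norm y^2-\tfrac12y^\top My .
\]
So $\norm X\le1$, and $X$ maps $\mathcal Y$ into itself with norm at most $e^{-\lambda/4}$. Also, $X$ is the identity on $\ker M$, where $N$ vanishes. Hence $\norm{NX^n}\le2G_1e^{-\lambda n/4}$. For $n\ge1$, equation \eqref{eq:meanmaps} gives
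\[
D_{\crt}^{\,n}x=\big(0,\ X^{n-1}(X\zeta-\tfrac12\eta\bar\phi),\ \omega\big),\qquad
D_{\npg}^{\,n}x=\big(\eta,\ \zeta,\ W^n\omega-(I-W^n)F^{-1}N\zeta\big).
\]
Both operators have norm $\lesssim1$, which proves the first claim. Composing them with $n=H$ gives
\[
\norm{[D_{\npg}^HD_{\crt}^Hx]_\omega}\lesssim\big(\norm{W^H}+\norm{NX^{H-1}}\big)\norm x\lesssim\big(e^{-\mu H/G_1^2}+e^{-\lambda H/4}\big)\norm x .
\]
By the choice of $H$, each exponential is at most $1/T$. \qed

\section{Proof of Lemma \ref{lem:noise}}

Condition on the history at the start of epoch $k$, and suppose $\Delta\le1$. Let $e_h=x_h-x^\circ$, and let $w_h=x_{h+1}-\bar f_h(x_h)$ be the sampling error of batch $h$. If $D_h$ is the linear part of $\bar f_h$, then $e_{h+1}=D_he_h+w_h$. Therefore
\begin{equation}\label{eq:unroll}
e_h=D_{h-1}\cdots D_0\,e_0+S_h,\qquad S_h=\sum_{j<h}D_{h-1}\cdots D_{j+1}\,w_j .
\end{equation}
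All the matrix products here are deterministic, and they have norm $\lesssim1$ by Lemma~\ref{lem:mean}(ii).

Let $\Gamma=1+\max_{h\le2H}\E_k\norm{e_h}^2$, which is finite because there are finitely many trajectories. Let $\bar w_j$ be the conditional mean of $w_j$ given the history at the start of batch $j$. That history determines $x_j$, and $\norm{f_j(x_j,z)}\lesssim1+\norm{e_j}$ for every transition $z$. Lemma~\ref{lem:average}, applied to $f_j(x_j,\cdot)$ after rescaling, gives
\[
\E_k\norm{\bar w_j}^2\lesssim\frac{C^2}{B^2}\,\Gamma,\qquad\qquad\E_k\norm{w_j-\bar w_j}^2\le\E_k\norm{w_j}^2\lesssim\frac{1+C}{B}\,\Gamma .
\]
The terms $w_j-\bar w_j$ are martingale differences, so their contributions to $S_h$ have mean zero and are orthogonal. For every $h\le2H$, it follows that
\begin{equation}\label{eq:S}
\norm{\E_k[S_h]}\lesssim\frac{HC}{B}\sqrt\Gamma\le\Delta\sqrt\Gamma,\qquad
\E_k\norm{S_h}^2\lesssim\Big(\frac{H(1+C)}B+\frac{H^2C^2}{B^2}\Big)\Gamma\le2\Delta\Gamma .
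\end{equation}
Since $\norm{e_0}\lesssim1$, equations \eqref{eq:unroll} and \eqref{eq:S} give $\Gamma\le\kappa_1(1+\Delta\Gamma)$ for some $\kappa_1\ge1$ depending only on $G_1,\mu,\lambda,R$. Set $\Delta_0=1/(2\kappa_1)$. Then $\Delta\le\Delta_0$ implies $\Gamma\le2\kappa_1$.

Finally, the last block of \eqref{eq:unroll} at $h=2H$ reads
\[
\omega_k-\omega_k^*=(\omega^\circ-\omega_k^*)+[D_{\npg}^HD_{\crt}^He_0]_\omega+[S_{2H}]_\omega .
\]
The first two terms are deterministic. By Lemma~\ref{lem:mean}, their norms are $\lesssim\sqrt{\ea}$ and $\lesssim1/T\le\Delta$. By \eqref{eq:S}, the third term has mean of norm $\lesssim\Delta$ and second moment $\lesssim\Delta$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

(a) We first reprove the observation of \cite{NSGMA}. Fix $\theta$ and $t>0$. Since $J$ is continuous with values in $[0,1]$, the function $y\mapsto J(y)+t\norm{y-\theta}^2$ has a minimizer $y\in\R^d$. Comparison with $\theta$ gives $J(y)\le J(\theta)$ and $t\norm{y-\theta}^2\le1$. The first-order condition then gives $\norm{\nabla J(y)}=2t\norm{y-\theta}\le2\sqrt t$. By \eqref{eq:gap} at $y$,
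\[
J^*-J(\theta)\le J^*-J(y)\le\sqrt{2\eb}+2G_1\sqrt t/\mu .
\]
Letting $t\to0$ shows that $J^*-J(\theta)\le\sqrt{2\eb}$ for every $\theta$. Substituting this in \eqref{eq:switch} proves (a).

(b) If $\ea>1$ or $\Delta>\Delta_0$, then \eqref{eq:main} holds for any $\kappa\ge1/\Delta_0$, because $\Reg_T\le T$. Otherwise, Lemma~\ref{lem:mean}(i) gives $\norm{\nabla J(\theta_k)}\le G_1^2\norm{\omega_k^*}\lesssim1$. By Lemma~\ref{lem:noise}, each term of the last sum in Lemma~\ref{lem:actor} is then $\lesssim\sqrt{\ea}+\Delta$. Substitute Lemma~\ref{lem:actor} in \eqref{eq:switch}, and use $2HBK=T$ and $2CK\le T\Delta$. This proves \eqref{eq:main}. \qed

\begin{remark}[The conclusion of (a) fails for general $\Theta$]\label{rem:example}
This example is not used in the proof. Take one state and actions $0,1,2,3$, with reward $0$ for action $0$ and reward $1$ otherwise. Fix $\ell\ge2$ and a smooth function $\chi$ with $\chi=0$ on $(-\infty,\ell]$ and $\chi'=1$ on $[\ell+1,\infty)$. On $\Theta=[0,\infty)$, with $p=1/(1+e^\theta)$, let
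\[
\pi_\theta(0)=p,\qquad\pi_\theta(a)=(1-p)q_a,\qquad q_a=\tfrac13+\tfrac16\cos\big(\chi(\theta)+\tfrac{2\pi a}3\big)\quad(a=1,2,3).
\]
Let $\pi^*$ be uniform on $\{1,2,3\}$. Here $M_\theta=0$, $C=\ea=0$, $J=1-p$ is smooth, and the scores are bounded and Lipschitz. The Fisher information $F=p(1-p)+(1-p)\sum_a(q_a')^2/q_a$ is positive and continuous, and it is at least $1/24$ for $\theta\ge\ell+1$. So all the assumptions hold.

For $\theta\le\ell$ we have $\psi_\theta=A^\theta$, and the actor's approximation error is zero. For $\theta>\ell$, we have $\pi^*\le4\pi_\theta$, and $\omega_\theta^*$ is the least-squares coefficient under $\pi_\theta$. The mean squared error under $\pi^*$ is thus at most $4\E_\theta[(A^\theta)^2]=4p(1-p)$. Hence $\sqrt{2\eb}\le2e^{-\ell/2}$.

Run NAC-B from $\theta_0=0$ with the parameters of (b), taking $x_0=0$ and $\alpha\le G_1/H$. In the NPG phase $\eta\in[0,1]$, so $|\delta|\le1$, $|\omega_k|\le H/G_1$, and each actor step has length at most $1$. When $\theta_k\le\ell$, every sample in that phase has $\delta\psi\ge0$, so $\omega_k\ge0$. The iterates therefore never leave $\Theta$.

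As $\alpha\to0$ with $T$ fixed, the expected regret tends to $T/2$, which exceeds the bound in (a) when $\ell\ge3$. With $\alpha=\min\{\mu/(G_2+L),G_1/H\}$, $B=\Theta(\sqrt T)$ and $H=\Theta(\log T)$, part (b) bounds it by $2e^{-\ell/2}T+O(\sqrt T\log^2T)$, where the implied constant depends on $\ell$.
\end{remark}

\end{document}
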